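# Round and Message Bounds for Digital Contract Signing with Operational Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far channels with a known delay bound, called *operational* channels, can reduce the cost of optimistic contract signing. There are $n$ agents, at least $h$ of them are honest, and $k$ of them have an operational channel to the trusted third party (TTP), where $1\le h<n$ and $k<n$. Let $s=n-\max(h,k)$. We consider deterministic protocols that are fair and timely against arbitrary dishonest behavior, and whose contracts can be checked without the TTP. We show the following.

(a) If $h\ge2$ and no channel between agents is operational, the optimal number of rounds is exactly $\lfloor s/h\rfloor+\lceil s/h\rceil+1$.

(b) If $h=1$, or if every set of at least $h$ agents is connected by its operational channels, it is exactly $\lfloor s/h\rfloor+2$.

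(c) In these two cases the optimal number of messages is $(2+o(1))s^2/h$ and $(1+o(1))s^2/h$ respectively, as $s^2/(hn)\to\infty$.

(d) A two-party protocol with four alternating messages in which both agents can abort, such as that of Chatterjee and Raman, exists if and only if the originator's channel to the TTP is operational.

The lower bounds allow an arbitrary interactive TTP. In the matching protocols the TTP may override abort tokens of agents shown to be dishonest, and those for (b) with $h\ge2$ use a common clock. To our knowledge these are the first tight lower bounds for general $h$, even without operational channels.

## 1 Introduction

**Optimistic contract signing.** A group of agents who distrust each other want to sign a contract over a network. The protocol must be *fair*: once an honest agent gives up, nobody can obtain the contract. It must also be *timely*: no honest agent waits forever. A protocol is *optimistic* if its trusted third party (TTP) is idle whenever everything goes well. The cost of such a protocol is the number of rounds, or of messages, in that undisturbed run.

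**Operational channels.** Channels to the TTP are usually taken to be *resilient*, meaning that they deliver every message after an unknown delay. Using assume-guarantee synthesis, Chatterjee and Raman [5] obtained a *symmetric* two-party protocol, in which the recipient can abort as well as the originator. Their TTP polls the originator before granting the recipient's abort, and waits a bounded time for her answer. They therefore assume *operational* channels to the TTP, which have a known delay bound, and they note that this assumption may be thought impractical.

This raises two questions. Can a different protocol avoid the assumption? And if the TTP may poll and some channels are operational, how much can be gained, for any number of agents?

**Existing bounds.** Without operational channels, $t+2$ rounds suffice against $t$ dishonest agents [3]. For $t=n-1$, linearly many rounds are necessary [10]. Within a specific class of protocols for $t=n-1$, the optimum is $n+1$ rounds and about $n^2$ messages [13, 14]. Baum-Waidner [2] showed that about $2t/(n-t)$ rounds suffice for smaller $t$. We know of no matching lower bound in that range, for rounds or for messages.

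**Our contributions.** Let $h=n-t$, where $1\le h<n$. Suppose that $k<n$ agents have an operational channel to the TTP, and put $s=n-\max(h,k)$. Our results concern deterministic protocols that meet the requirements of Section 3 against arbitrary dishonest behavior.

1. We determine the optimal number of rounds exactly, and the optimal number of messages to leading order, for two types of networks. The message counts below hold as $s^2/(hn)\to\infty$. The costs of every other network lie between the two rows.

   | Network between the agents | Rounds | Messages |
   |---|---|---|
   | $h=1$, or every set of at least $h$ agents is connected by its operational channels | $\lfloor s/h\rfloor+2$ | $(1+o(1))\,s^2/h$ |
   | $h\ge2$ and no operational channel | $\lfloor s/h\rfloor+\lceil s/h\rceil+1$ | $(2+o(1))\,s^2/h$ |

2. In both types of networks, the first $h$ operational channels to the TTP save no round at all. Each further one is worth exactly as much as removing one dishonest agent. For $k=0$, the second row shows that the leading term of [2] cannot be improved in our model, even by a TTP that polls.

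3. Operational channels between agents save at most a factor of two in rounds, and this saving is fragile. It is obtained in full if each agent has fewer than $h/2$ non-operational channels to other agents. For $h\ge2$ and $k\le h$, it can vanish entirely when each agent has at most $2h$ of them.

4. A symmetric two-party protocol with four alternating messages needs an operational channel between the originator and the TTP, and needs no other. With a fifth message, and a TTP that may override a cheater's abort token, no operational channel is needed.

**Related works.** Pfitzmann, Schunter and Waidner [16] proved tight bounds for two agents in fully synchronous and fully asynchronous networks. Synchronous protocols for many agents appear in [1]. Networks that mix channel types have been studied for consensus [11]. The self-interested attackers of [5] are studied further in [4].

Our lower bounds build on the argument of Garay and MacKenzie [10] and on the abort-chaining attacks of Mukhamedov and Ryan [15]. We chain groups of agents instead of single agents, and we account for an interactive TTP and for timing. Chains of groups were used for broadcast by Garay, Katz, Koo and Ostrovsky [9]. For $k=0$ our second round formula equals $\lfloor n/h\rfloor+\lceil n/h\rceil-1$, which is also the bound on the diameter of the trust graphs of Wan, Xiao, Shi and Devadas [17].

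Mauw, Radomirović and Torabi Dashti [14] related the message complexity for $h=1$ to words that contain all permutations as subsequences. Kleitman and Kwiatkowski [12] showed that the shortest such words have length $(1+o(1))n^2$; see [8] for a survey. We need a version for groups of letters that is uniform in the group size, and we prove it from first principles.

Our protocols use the signature levels of [2, 3] and the polling of [5]. The upper bound without operational channels is essentially that of [2, 3], and we do not claim it as new.

## 2 Contract Signing Protocols

In this section we define the participants, the channels and the attacker.

**A participant model.** The participants are a set $A$ of $n$ agents and the TTP. Time proceeds in steps $1,2,\dots$. In each step a participant reads the messages delivered to her, with the names of their senders, updates her state, and sends messages. A *protocol* assigns a deterministic program to each participant. Programs may hold private keys and may read the step number.

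Each agent is initially *willing* or *unwilling* to sign. She produces at most one output, either a *contract* or *abort*, and may keep running afterwards. A contract is a message that passes a fixed public test, which does not involve the TTP.

**Channels.** Every two participants share a channel. A message sent at step $\tau$ is delivered

- at step $\tau+1$ on an *operational* channel;
- at some later step on a *resilient* channel;
- at some later step, or never, on an *unreliable* channel.

A *network* fixes the kind of every channel, and the protocol may depend on it. The agents in a set $K$ have operational channels to the TTP, and the others have resilient ones. Channels between agents may be of any kind.

**An attack model.** In an *execution*, the TTP and a set $H$ of at least $h$ *honest* agents follow their programs. An adversary controls the other agents and chooses delivery times, subject to the network. Our protocols treat signatures as unforgeable symbols. In our lower bounds the adversary only runs copies of the dishonest agents' own programs, and no channel loses a message.

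**Network types.** Throughout Sections 3 to 5 we assume
$$1\le h<n,\qquad k=|K|<n,\qquad s=n-\max(h,k).$$
A network is *cohesive* if every set of at least $h$ agents is connected by the operational channels between its members. It has *type 1* if it is cohesive or $h=1$. It has *type 2* if $h\ge2$ and no channel between agents is operational.

## 3 Specifications for Protocol Requirements

A protocol is *correct* if it meets the following four requirements.

**Optimism.** The *optimistic run* is the execution in which all agents are honest and willing and every message takes one step. In this run finitely many messages are sent, the TTP neither sends nor receives, and every agent outputs a contract.

**Consent.** An honest unwilling agent outputs abort and sends nothing to other agents. She may communicate with the TTP.

**Fairness.** If an honest agent outputs abort, then no agent, honest or not, ever outputs a contract.

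**Timeliness.** Every honest agent eventually produces an output.

These requirements are in the style of [3, 16], and they differ from the objectives of [5] in two ways that matter here. They must hold even against attackers who harm themselves. They also allow the TTP to issue a contract after giving an abort token to a dishonest agent.

**Cost.** A *round* is a step of the optimistic run in which some message is sent. For a given network, let $\mathsf{Rounds}$ be the least number of rounds of a correct protocol. Let $\mathsf{Msgs}$ be the least number of messages in the optimistic run of a correct protocol. The two minima may be attained by different protocols. Define
$$L_1=\lfloor s/h\rfloor+2,\qquad L_2=\lfloor s/h\rfloor+\lceil s/h\rceil+1 .$$
For $h\ge2$ we also use the strictly increasing function $g(r)=h\lfloor r/2\rfloor+(r\bmod 2)$. Evaluating it at $2\lfloor s/h\rfloor$ and the next two integers shows that
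$$g(L_2-1)\le s<g(L_2). \tag{1}$$

## 4 Chains

In this section we identify a pattern that cannot occur in the optimistic run of a correct protocol. Fix such a protocol.

**Schedules.** An *event* is a pair $(x,\tau)$ such that agent $x$ sends at step $\tau$ of the optimistic run. Its *messages* are those that $x$ sends in that step. A *schedule* lists all events in order of their steps, with ties broken arbitrarily. We read a schedule as a word over $A$ by recording the agent of each event. Its length is at most the number of messages.

**Chains.** A *chain* in a schedule $w$ consists of disjoint nonempty sets $X_1,\dots,X_m\subseteq A$, with $m\ge2$, and a factorization $w=u_0u_1\cdots u_m$ into possibly empty words, such that:

- **(C1)** $K\subseteq X_1$, $|X_1|\ge h$ and $|X_m|\ge h$.
- **(C2)** For $1\le i\le m$, no member of $X_i$ occurs in $u_i$.
- **(C3)** For $2\le i\le m$, either (a) $|X_{i-1}|\ge h$ and $|X_i|\ge h$, or (b) $|X_{i-1}|+|X_i|\ge h$ and no operational channel joins $X_{i-1}$ to $X_i$.

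The chain is *grounded* if every letter of $u_0$ belongs to $X_1$. We write $P_i=u_0\cdots u_{i-1}$, so that $P_{m+1}=w$.

The idea is to cut the group $X_i$ off from the optimistic run after the prefix $P_i$, and to let the groups reach the TTP one at a time. An abort by one group then forces an abort by the next.

**Experiments.** Fix a chain and steps $0=\theta_1<\theta_2<\dots<\theta_m$, where $\theta_2$ is later than the last delivery of the optimistic run. The experiment $E_i$ runs the TTP together with one willing copy of each agent in $X_1\cup\dots\cup X_i$. We call these copies *shadows*. For each $j\le i$, messages are routed as follows.

1. A shadow in $X_j$ is handed the messages of $P_j$ that are addressed to her by agents outside $X_j$, at their optimistic delivery steps.
2. Messages between shadows in $X_j$ take one step.
3. A message sent at step $\tau$ between $X_j$ and the TTP, or between $X_j$ and $X_{j-1}$, in either direction, is delivered at step $\max(\tau+1,\theta_j)$. The exception is a message from $y$ to a member of a group $X_l$ when $(y,\tau)$ is an event of $P_l$. Rule 1 already supplies it.

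All other messages are discarded. The experiment $E_i$ depends only on $\theta_1,\dots,\theta_i$. Before step $\theta_i$, the participants of $E_{i-1}$ behave identically in $E_{i-1}$ and in $E_i$.

The first lemma shows that shadows send the messages that rule 1 supplies to neighboring groups.

**Lemma 1 (Shadows follow the optimistic run).** *Let $x\in X_j$ with $j\le i$, and let $(x,\tau)$ be an event of $P_{j+1}$. In $E_i$, the shadow of $x$ sends exactly the messages of this event at step $\tau$.*

*Proof.* By (C2) the event lies in $P_j$. Hence so does every event with a step smaller than $\tau$. We show by induction on the step that, up to step $\tau$, all shadows in $X_j$ receive exactly their optimistic inputs.

Rule 1 supplies the inputs from outside $X_j$. Rule 2 and the induction hypothesis supply those from inside. Rule 3 delivers nothing before $\theta_2$, except between $X_1$ and the TTP. If $j=1$, then by the induction hypothesis the TTP has received nothing so far. It has therefore sent nothing, as in the optimistic run. ∎

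The next lemma shows that one experiment can be read as several executions, with different honest sets.

**Lemma 2 (Experiments are executions).** *Let $H$ be $X_i$ or, if $i\ge2$, one of $X_{i-1}$ and $X_{i-1}\cup X_i$. Assume that $|H|\ge h$ and, in the last case, that no operational channel joins $X_{i-1}$ to $X_i$. The following assertions hold.*

1. *There is an execution with honest set $H$ in which the TTP and the members of $H$ behave as in $E_i$, and the adversary runs all the other shadows of $E_i$.*
2. *If $i=m$ and $H=X_m$, the adversary can in addition output a contract.*

*Proof.* For assertion 1, the adversary runs, besides the shadows, a willing *replay copy* of every dishonest agent. It feeds this copy the messages of $P_i$ addressed to that agent, at their optimistic delivery steps, and nothing else.

We claim that the messages of every event $(x,\tau)$ of $P_i$ are produced at step $\tau$, and that the shadows and the TTP follow $E_i$. We use induction on the step. If $x\in H$, then Lemma 1 applies. If $x\notin H$, then all optimistic inputs of $x$ up to step $\tau$ come from events with smaller steps. These events lie in $P_i$, so the replay copy of $x$ has received their messages and produces the required ones. Since $P_j$ is a prefix of $P_i$ for $j\le i$, all messages needed for rule 1 are available on time.

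It remains to check that the network permits the routing of $E_i$. Every channel with a dishonest endpoint delivers in one step, and the adversary imitates delays and losses by holding messages at its own end. For channels with two honest endpoints we have the following cases.

- *Within a group, or between $X_1$ and the TTP.* Every message takes one step.
- *Between $X_j$ and the TTP, for $j\ge2$.* Every delay is finite, and the channel is resilient because $K\subseteq X_1$.
- *Between $X_{i-1}$ and $X_i$.* Every delay is finite, and the channel is not operational by assumption.

For assertion 2, Lemma 1 shows that the members of $X_m$ perform all their events in $P_{m+1}=w$. The same induction therefore lets the adversary feed the replay copies all messages of $w$. These copies then see the whole optimistic run and output contracts. At least one replay copy exists, since the members of $X_1$ are dishonest. ∎

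**Lemma 3 (Chain lemma).** *For every correct protocol the following assertions hold.*

1. *For every chain, no shadow outputs abort in $E_1$.*
2. *No schedule has a grounded chain.*

*Proof.* For assertion 1, suppose that a shadow aborts in $E_1$. We choose $\theta_2,\dots,\theta_m$ in turn so that the shadows of $X_i$ abort in $E_i$. Assume that a shadow of $X_{i-1}$ aborts in $E_{i-1}$. Take an admissible $\theta_i$ later than that output, so that she also aborts in $E_i$. We consider the two cases of (C3).

- *Case (a).* By Lemma 2 with $H=X_i$ and timeliness, all shadows of $X_i$ produce outputs in $E_i$. By Lemma 2 with $H=X_{i-1}$, the adversary obtains these outputs in an execution where an honest agent aborts. By fairness, none of them is a contract.
- *Case (b).* Apply Lemma 2 with $H=X_{i-1}\cup X_i$. By timeliness the shadows of $X_i$ produce outputs, and by fairness they abort.

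Thus the shadows of $X_m$ abort in $E_m$. Assertion 2 of Lemma 2 now contradicts fairness.

For assertion 2, take a grounded chain. By Lemma 2 and timeliness, all shadows in $E_1$ produce outputs by some step $\theta$. Since the chain is grounded, rule 1 hands them nothing.

Consider the following execution. The honest set is $X_m$, and its members are unwilling. All messages between them and the TTP are delayed beyond step $\theta$, which is allowed because $X_m\cap K=\emptyset$. The adversary runs the shadows of $X_1$ as in $E_1$, and the other agents are silent. Up to step $\theta$, the shadows and the TTP behave as in $E_1$. By consent and fairness, the outputs of the shadows are not contracts. So they abort in $E_1$, contradicting assertion 1. ∎

## 5 The Cost of Contract Signing

In this section we first present our protocols. We then use Lemma 3 to match their round and message counts.

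### 5.1 The Protocols

**Levels.** Fix $L\ge2$. Let $\sigma_x^r$ be the signature of $x$ on the contract text, the protocol instance and the number $r$, which we call its *level*. All agents sign levels 1 and 2. Only the agents outside $K$ sign levels $3,\dots,L$. The certificate $C_r$ consists of all these signatures of level at most $r$, and $C_0$ is empty. A contract is either $C_L$, or $C_1$ countersigned by the TTP.

**The main protocol.** A willing agent signs level $r$ only when she holds $C_{r-1}$. Any pattern of messages may be used that respects this rule and gives $C_L$ to every agent in the optimistic run. An unwilling agent outputs abort, signs nothing, and only answers the poll described below.

An agent *stops* when she is polled or when her time-out expires, and she signs no further level. Time-outs expire after the end of the optimistic run. The *rank* of a stopped agent is one less than the highest level she has signed, or $0$ if she has signed none.

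A willing agent who times out without a contract sends a request to the TTP. Every agent answers a poll at once with a *report*, consisting of her rank $r$ and the certificate $C_r$. A willing agent outputs a contract when she holds one, or abort when she receives an abort token, whichever happens first.

**The TTP.** On its first request the TTP polls all agents. It accepts the first valid report, of rank at most $L-1$, from each agent. Its *first decision* takes place two steps after the poll is sent, and it ignores reports from $K$ that arrive later.

Let $e$ be the largest rank accepted so far, or $0$ if there is none. An agent is *credible* if her report has been accepted and has rank at least $e-1$. A *quorum* is a set of at least $h$ credible agents. At the first decision and at every later step, the TTP acts as follows.

1. If $e\ge1$ and no credible agent has been sent an abort token, it *resolves*: it countersigns $C_1$, sends this contract to all agents, and halts.
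2. Otherwise it sends an abort token to every member of every quorum.

We call this the *basic version*.

**The cohesive version.** In a cohesive network the agents equalize their ranks before contacting the TTP. We use the broadcast protocol of Dolev and Strong [6]. Given signatures and bounded delay between honest agents, it tolerates any number of dishonest agents and ends within $n$ communication phases. All honest agents obtain the same value, which is the sender's value if the sender is honest.

All time-outs now expire at a common step $D$. A willing agent without a contract at step $D$ sends an alarm to all agents, and willing agents forward it. Starting at step $D+n$, every alarmed agent broadcasts her rank and certificate. Each message of the broadcast protocol is signed and forwarded by the alarmed agents, with $n$ steps allowed per phase. An alarmed agent then raises her rank to the largest validly certified rank, at most $L-1$, that she obtained.

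This procedure ends at a fixed step. Requests are sent only afterwards, and the TTP ignores earlier ones. Finally, the members of a quorum are now required to have *equal* rank.

**Lemma 4 (Correctness).** *The following assertions hold.*

1. *The basic version is correct in every network, with $L=L_2$ if $h\ge2$ and with $L=L_1$ if $h=1$.*
2. *The cohesive version is correct in every cohesive network, with $L=L_1$.*

*Proof.* Optimism and consent hold by construction. In both versions, an honest agent of rank $r$ never signs a level above $r+1$.

*Ranks in the cohesive version.* If every honest agent has output a contract by step $D$, there is nothing more to prove. Otherwise all honest agents end with the same rank. Indeed, if one of them is unwilling, then $C_1$ never exists and all ranks are $0$. If all are willing, then one of them sends an alarm. The honest agents are connected by operational channels, so forwarding reaches all of them within $n$ steps. They all take part in the broadcasts and obtain the same values.

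*Honest agents are credible.* Suppose that the TTP does not resolve at its first decision. We claim that every honest agent $x$ is credible from the arrival of her report onwards.

- If $x\notin K$ and $e\ge1$, then $C_e$ contains $\sigma_x^e$. So her rank is at least $e-1$.
- If $x\in K$, her report arrives by the first decision. Her rank is $0$, since otherwise the TTP would have resolved. Hence $C_2$ never exists, and $e\le1$ forever.

*Timeliness.* An honest willing agent who obtains no output sends a request. Unless the TTP resolves, all honest reports are eventually accepted. The honest agents then form a quorum and are sent tokens.

*Fairness.* If some honest agent is unwilling, then $C_1$ never exists, and neither does any contract. So suppose that an honest agent $x$ is sent a token. The TTP has not resolved before. It never resolves afterwards, because $x$ stays credible. It remains to show that $C_L$ never exists.

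Assume that it does. An honest member of $K$ would have signed level 2, and the TTP would have resolved at its first decision. So $H\cap K=\emptyset$, and every honest agent has rank $L-1$. Let $Y_r$ be the set of agents whose accepted report has rank $r$.

When the first token is sent, rule 1 does not apply, so $e=0$. Hence $|Y_0|\ge h$. Since $e$ never decreases, all accepted reports from $K$ have rank $0$.

Now let $1\le r\le L-1$. Consider the first step at which an agent $y$ of rank at least $r$ is sent a token; such a step exists because of $x$. At that step $e\ge r$ and rule 1 does not apply, so some credible agent was sent a token earlier. Her rank is at least $e-1$ and less than $r$. Therefore $e=r$ and $y\in Y_r$, and the quorum of $y$ lies in $Y_{r-1}\cup Y_r$. We obtain
$$|Y_r|\ge1\qquad\text{and}\qquad |Y_{r-1}|+|Y_r|\ge h .$$
In the cohesive version the quorum lies in $Y_r$, so $|Y_r|\ge h$.

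The sets $Y_0\cup K,\ Y_1,\dots,Y_{L-2}$ and $H$ are disjoint, and the first has at least $\max(h,k)$ members. Thus
$$s\ \ge\ h+\sum_{r=1}^{L-2}|Y_r| .$$
In the cohesive version, and in the basic version with $h=1$, this gives $s\ge(L_1-1)h>s$. In the basic version with $h\ge2$, pairing consecutive terms gives $s\ge h+g(L_2-2)=g(L_2)$, which contradicts (1). ∎

### 5.2 The Number of Rounds

**Theorem 1 (Round complexity).** *In a network of type $\beta\in\{1,2\}$ we have $\mathsf{Rounds}=L_\beta$. In every network with $h\ge2$ we have $L_1\le\mathsf{Rounds}\le L_2$.*

*Proof.* For the upper bounds, let the signers of level $r$ send their signatures to everyone in round $r$, and apply Lemma 4. For the lower bounds, let $L=L_1$ in an arbitrary network, or $L=L_2$ in a network of type 2. Suppose that a correct protocol has at most $m=L-1$ rounds.

*Case 1: $m=1$.* Choose $z\notin K$. Let $z$ be dishonest and silent, let the other agents be honest and willing, and let all messages take one step. Nobody receives anything until after the single round, so the others send their optimistic messages. Feeding these to her program, $z$ obtains a contract. By timeliness and fairness, the others output contracts by some step $\theta$.

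Up to step $\theta$ they have the same views when $z$ is honest and unwilling and her channel to the TTP is slow. This contradicts consent and fairness.

*Case 2: $m\ge2$.* Choose $X_1\supseteq K$ of size $\max(h,k)$. Choose disjoint sets $X_2,\dots,X_m$ among the remaining $s$ agents as follows.

- For $L=L_1$, all have size $h$. This uses $h\lfloor s/h\rfloor\le s$ agents.
- For $L=L_2$, the sets $X_2,\dots,X_{m-1}$ have sizes $1,h-1,1,h-1,\dots$, and $X_m$ has size $h$. This uses $g(m-2)+h=g(m)\le s$ agents, by (1).

Conditions (C1) and (C3) hold in both cases. Append empty rounds, if necessary, so that there are $m$ rounds. Take a schedule that lists the events of $X_i$ first within round $i$.

Let $u_0$ consist of the events of $X_1$ in round 1. Let $u_i$ consist of the events of round $i$ outside $X_i$, followed, if $i<m$, by the events of $X_{i+1}$ in round $i+1$. This is a grounded chain, which contradicts Lemma 3. ∎

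The following corollary shows how few slow channels separate the two bounds.

**Corollary 1 (The saving is fragile).** *Let $h\ge2$.*

1. *If every agent has fewer than $h/2$ non-operational channels to other agents, then $\mathsf{Rounds}=L_1$.*
2. *If $k\le h$, there is a network in which every agent has at most $2h$ non-operational channels to other agents and $\mathsf{Rounds}=L_2$.*

*Proof.* For assertion 1, suppose that a set of at least $h$ agents splits into two nonempty parts with no operational channel between them. A member of the smaller part then has at least $h/2$ non-operational channels. So the network is cohesive.

For assertion 2, if $L_2=2$, make all channels between agents operational. Otherwise take the sets $X_i$ of Case 2 for $L=L_2$, each of size at most $h$. Make the channels between consecutive sets resilient, and all other channels between agents operational. Condition (C3) still holds, so the proof of Theorem 1 applies. ∎

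### 5.3 The Number of Messages

A protocol may try to save messages by letting agents speak at different rates, and by changing those rates over time. The next lemma shows that this cannot improve the leading term. We prove it in the Appendix.

**Lemma 5 (Short words can be covered).** *Let $\beta\in\{1,2\}$, with $h\ge2$ if $\beta=2$. Let $B$ be a set of $s$ letters, and assume that $q=\lfloor s/h\rfloor-1\ge5$. Let $w$ be a word, possibly containing other letters too, of length at most $\beta h\,(q^2-2q^{3/2})$. Then there are a factorization $w=v_1\cdots v_p$ and disjoint sets $Z_1,\dots,Z_p\subseteq B$ such that:*

1. *no letter of $Z_i$ occurs in $v_i$;*
2. *the sizes of the sets are all $h$ if $\beta=1$, and are $1,h-1,1,h-1,\dots$ if $\beta=2$;*
3. *at least $h$ letters of $B$ belong to none of the sets.*

**Theorem 2 (Message complexity).** *In a network of type $\beta\in\{1,2\}$ we have*
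$$\frac{\beta s^2}{h}-2\beta s\sqrt{s/h}-4\beta s\ \le\ \mathsf{Msgs}\ \le\ \frac{\beta s^2}{h}+5n .$$
*In particular, $\mathsf{Msgs}=(\beta+o(1))\,s^2/h$ as $s^2/(hn)\to\infty$. In every network, the lower bound holds with $\beta=1$ and the upper bound holds with $\beta=2$.*

*Proof.* For the upper bound, use Lemma 4 with $L=L_\beta$. Pass one message, carrying all signatures so far, from agent to agent. It collects level 1 along an ordering of $A$ that starts outside $K$, and level 2 along the reverse ordering. It collects each further level in one pass through $A\setminus K$, starting where the previous pass ended. The last signer sends $C_L$ to everyone. Since $L_\beta-2\le\beta s/h$ and $n-k\le s+h$, the number of messages is
$$3(n-1)+(L_\beta-2)(n-k-1)\ \le\ 3n+\frac{\beta s}{h}(s+h)\ \le\ \frac{\beta s^2}{h}+5n .$$

For the lower bound, put $y=s/h$ and $q=\lfloor y\rfloor-1$. The claimed bound equals $\beta h\,(y^2-2y^{3/2}-4y)$. It is negative if $y<6$, so we may assume $q\ge5$. Since $y-2<q\le y$, the claimed bound is at most $\beta h\,(q^2-2q^{3/2})$. Suppose that a correct protocol has a schedule $w$ of at most this length.

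Choose $X_1\supseteq K$ of size $\max(h,k)$, and apply Lemma 5 with $B=A\setminus X_1$. Put $m=p+2$. For $1\le i\le p$, let $X_{i+1}=Z_i$ and $u_{i+1}=v_i$. Let $X_m$ consist of $h$ unused letters of $B$, and let $u_0$, $u_1$ and $u_m$ be empty.

Conditions (C1) and (C2) hold. If $\beta=1$, then (C3)(a) holds in every network. If $\beta=2$, then (C3)(b) holds in a network of type 2. We have a grounded chain, which contradicts Lemma 3. ∎

## 6 Symmetric Two-Party Protocols

We now return to the setting of [5], with an originator $O$, a recipient $R$ and $h=1$. Here $K$ may be any subset of $\{O,R\}$, and the channel between the agents may be of any kind. We consider optimistic runs whose messages $m_1,m_2,\dots$ are sent at increasing steps, alternately by $O$ and $R$.

Call such a protocol *symmetric* if each agent, when honest, aborts if her first message goes unanswered:

- $O$ aborts if $R$ never sends anything;
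- $R$ aborts if $O$ sends $m_1$ and nothing else.

This is the behavior of the symmetric protocol of [5] when the recipient uses his option to abort after $m_2$.

**Theorem 3 (The need for an operational channel).** *The following assertions hold.*

1. *A correct symmetric protocol with four alternating messages exists if and only if $O\in K$.*
2. *A correct symmetric protocol with five alternating messages exists in every network.*

*Proof.* Suppose that $O\notin K$ and that a correct symmetric protocol has the schedule $OROR$. Take
$$X_1=\{R\},\quad X_2=\{O\},\quad u_0=OR,\quad u_1=O,\quad u_2=R .$$
This is a chain. The experiment $E_1$ is an execution in which $O$ sends $m_1$ and nothing else. By symmetry $R$ aborts in it, contradicting assertion 1 of Lemma 3.

If $O\in K$, use the basic version for the set $\{O\}$, treating the channel between $R$ and the TTP as resilient. Then $s=1$ and $L=3$, and only $R$ signs level 3. The main protocol is
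$$m_1=\sigma_O^1,\qquad m_2=\sigma_R^1,\qquad m_3=\sigma_O^2,\qquad m_4=(\sigma_R^2,\sigma_R^3).$$
For assertion 2, use the basic version for the empty set. Again $s=1$ and $L=3$, and we add the message $m_5=\sigma_O^3$.

Both protocols are correct by Lemma 4. An agent whose first message goes unanswered reports rank $0$, and the silent agent sends no report. The reporting agent then forms a quorum and receives a token. So both protocols are symmetric. ∎

The four-message protocol is essentially that of [5]. The theorem shows that, for timely protocols, its assumption on the originator's channel is unavoidable and its assumption on the recipient's channel can be dropped. The five-message protocol may override a cheater's token, so it does not satisfy the accountability constraint of [5].

## 7 Conclusion

We have measured how much a polling TTP and operational channels can reduce the cost of deterministic, fair and timely contract signing. For two types of networks we obtained the exact number of rounds and the leading term of the number of messages, and every other network lies between them. The same chain lemma shows that the four-message symmetric protocol of [5] needs the originator's operational channel. We leave open the exact cost of the intermediate networks and the lower-order terms of the message complexity.

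## Appendix

To prove Lemma 5, we cut the word into segments and cover each segment with letters that are rare in it. The difficulty is that different segments must use different letters.

**Covering one segment.** The following lemma is a group version of the elementary greedy argument in [12].

**Lemma 6.** *Let $b_1,\dots,b_p$ be positive integers. Let $Z$ be a set of $b_1+\dots+b_p$ letters, each occurring fewer than $p$ times in a word $v$. Then there are a factorization $v=v_1\cdots v_p$ and a partition of $Z$ into sets $Z_i$ of sizes $b_i$ such that no letter of $Z_i$ occurs in $v_i$.*

*Proof.* The case $p=1$ is immediate. For $p\ge2$, let $Z_1$ consist of the $b_1$ letters of $Z$ whose first occurrences are latest, counting absent letters as latest. Let $v_1$ be the longest prefix of $v$ that avoids $Z_1$. Every other letter of $Z$ that occurs in $v$ occurs in $v_1$. So each letter of $Z\setminus Z_1$ occurs fewer than $p-1$ times in the rest of $v$, and induction applies. ∎

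**Many ways to cover a segment.** The next lemma will be applied to the sorted letter counts of a segment.

**Lemma 7.** *Let $J\ge1$, and let $c_1\le\dots\le c_q$ be positive integers whose sum is less than $q^2/(J+1)$. Then there are integers $0=a_0<a_1<\dots<a_J\le q$ with $a_i-a_{i-1}\ge c_{a_i}$ for $1\le i\le J$.*

*Proof.* Choose each $a_i$ as small as possible, and suppose that the process gets stuck at $a_p$ with $p<J$. Put $d_0=0$, put $d_i=a_i-a_{i-1}$ for $1\le i\le p$, and put $d=q-a_p$.

By minimality, $c_{a_{i-1}+j}>j$ for $1\le j<d_i$. Together with monotonicity and positivity, this gives $c_{a_i}\ge d_i$, and hence $c_{a_i}=d_i$. It follows that $d_{i-1}\le d_i$ and that
$$c_{a_{i-1}+j}\ge\max(d_{i-1},j)\qquad(1\le j\le d_i).$$
So the terms with indices in $(a_{i-1},a_i]$ sum to at least $(d_{i-1}^2+d_i^2)/2$.

Since the process is stuck, we also have $c_{a_p+j}\ge\max(d_p,j)$ for $1\le j\le d$. These last terms sum to at least $(d_p^2+d^2)/2$ if $d\ge d_p$, and to at least $d^2$ otherwise.

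In both cases $\sum_r c_r$ is at least the sum of the squares of $d_1,\dots,d_p,d$, with one of these squares halved. These $p+1$ numbers sum to $q$. The Cauchy–Schwarz inequality gives
$$q^2\le(p+2)\sum_r c_r\le(J+1)\sum_r c_r ,$$
which contradicts the hypothesis. ∎

*Proof (of Lemma 5).* Put $J=\lfloor\sqrt q\rfloor$ and $x=J+1$. We have
$$\frac{q^2}{x}+qx=2q^{3/2}+\frac{q\,(x-\sqrt q)^2}{x}\le 2q^{3/2}+\sqrt q .$$
Since $q\ge5$, it follows that
$$J\Big(\frac{q^2}{x}-q\Big)=q^2+q-\Big(\frac{q^2}{x}+qx\Big)\ge q^2-2q^{3/2}+J .$$
Cut $w$ into $J$ consecutive segments of nearly equal length. Each has length less than
$$\frac{|w|}{J}+1\ \le\ \beta h\Big(\frac{q^2}{J+1}-q\Big). \tag{2}$$

*Marking the segments.* Fix a segment, and sort the letters of $B$ by increasing number of occurrences in it. For $1\le r\le q$, let $f_r$ be the number of occurrences of the letter in position $rh$, and let $c_r=1+\lfloor f_r/\beta\rfloor$. Note that $f_r<\beta c_r$.

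The positions $rh,\dots,rh+h-1$ exist because $(q+1)h\le s$, and each of their letters occurs at least $f_r$ times. So $h\sum_r f_r$ is at most the length of the segment. By (2),
$$\sum_{r=1}^q c_r\le q+\frac1\beta\sum_{r=1}^q f_r<\frac{q^2}{J+1}.$$
Lemma 7 therefore gives marks $0=a_0<a_1<\dots<a_J\le q$ for this segment.

*Sharing the letters.* We treat the segments in $J$ stages, following the moving-knife rule of [7]. At stage $i$ we treat an untreated segment whose mark $a_i$ is smallest. We maintain the following invariant: before stage $i$, the number of used letters is at most $h\,a_{i-1}$, for the marks of every untreated segment. It holds for $i=1$.

Consider the segment chosen at stage $i$, with its own marks and counts, and put $d=a_i-a_{i-1}$. By the invariant, at least $hd$ of its $h\,a_i$ rarest letters are unused. Take exactly $hd$ of them. Each occurs in the segment at most $f_{a_i}<\beta c_{a_i}\le\beta d$ times.

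Apply Lemma 6 to these letters with $\beta d$ sets. Their sizes are all $h$ if $\beta=1$, and alternately $1$ and $h-1$ if $\beta=2$. At most $h\,a_i$ letters are now used. Since this segment had the smallest mark $a_i$, the invariant holds for stage $i+1$.

*Assembling the cover.* Concatenate the factorizations in the order in which the segments occur in $w$. The sets are disjoint, and assertion 1 holds. If $\beta=2$, each segment contributes an even number of sets, so the sizes alternate throughout. This gives assertion 2. At most $hq\le s-h$ letters are used in total, which gives assertion 3. ∎
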